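# A SHORT PROOF THAT LFU PAGING IS OPTIMAL AMONG SYMMETRIC PROCEDURES FOR AN INDEPENDENT REFERENCE STRING

Claude

*Autonomous unpublished manuscript*

## Introduction

This note concerns page replacement in a two-level store when the reference probabilities are unknown. A program has $n$ pages, and the first level holds $m$ of them, $1\le m<n$. A reference to a page outside the first level is a *page fault*. The references $\eta_1,\dots,\eta_N$ are independent and identically distributed. The *least frequently used* (LFU) strategy counts all past references to each page and prefers to keep the pages with larger counts.

For known probabilities the optimal rule was given by Aho, Denning and Ullman [1]. For unknown probabilities Arató introduced a Bayesian formulation (see [2]), in which Benczúr, Krámli and Pergel [4] proved LFU optimal for two loss functions. In case A only faults are charged, and in case B every exchange of pages is charged. From this, Arató, Benczúr and Krámli deduced their main result [3, Theorem 3]: in both cases, on every finite time interval and without any prior, symmetric LFU strategies are optimal among all symmetric randomized procedures. Later work includes the optimality of the analogous rule for linear lists (Hofri and Shachnai [5]) and a bound on the competitive ratio of LFU for independent references (Kumar, Levin, Naor and Panigrahi [6]).

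The difficulty lies in case B. The argument of [3] rests on its Theorem 2, which compares the optimal risks of two arbitrary memory contents differing in one page. For the induction step the reader is sent to [4]. I know of no other proof of case B. My comparison is with that proof as outlined in [3], since I have not had the full text of [4].

The proof below dispenses with that general comparison theorem. It compares two memory contents only when one of them consists of their common part and a page of least frequency. Two such contents merge at the first reference outside the common part, so the difference of their risks is bounded by a geometric sum. At most two applications of this bound justify any LFU decision.

The other ingredients are known. The transposition in Lemma 1 and the averaging over permutations in § 2 are taken from [3]. The reduction to demand paging is classical [1], [7], as is the device of letting one procedure imitate another until their memories agree (see [7] for a known reference string).

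In § 1 Bayesian optimality is proved in both cases, for every prior invariant under permutations of the pages. In § 2 the main theorem of [3] is deduced. No result of the cited papers is assumed.

## 1. The Bayesian problem

Let $q=(q_1,\dots,q_n)$ be the vector of reference probabilities, and put $q(K)=\sum_{k\in K}q_k$. In this section $q$ is random, and *its prior distribution is invariant under permutations of the coordinates*. Given $q$, the references are independent with distribution $q$.

A *memory* is a set of $m$ pages. We write $S+y$ and $S-i$ for adding a page to a set and removing one. A *procedure* specifies, for $0\le t\le N$, a memory $S_t$ as a function of $\eta_1,\dots,\eta_t$. (The decision $d_t$ of [3] is the complement of $S_t$.) The loss at time $t\ge1$ is

$$
\begin{aligned}
&\text{case A:} && X_t=\mathbf 1\{\eta_t\notin S_{t-1}\};\\
&\text{case B:} && X_t=|S_t\setminus S_{t-1}|,\quad\text{where } \eta_t\in S_t \text{ is required.}
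\end{aligned}
$$

The *risk* is $E(X_1+\dots+X_N)$.

The *frequency* $f_k$ of page $k$ is the number of its occurrences in the string observed so far. A procedure is an *LFU strategy* if it acts as follows.

- In case A, each $S_t$ consists of $m$ most frequent pages.
- In case B, the memory changes only at a fault, and then $S_t=S_{t-1}-i+\eta_t$, where $i$ is a least frequent page of $S_{t-1}$.

The initial memory and the resolution of ties are arbitrary.

We consider only observed strings $h$ of positive probability, and write $E_h$ for conditional expectation given $h$.

**LEMMA 1.** *Let $i\ne j$ and $f_i\le f_j$ in the string $h$. Let $\bar q$ be $q$ with $q_i$ and $q_j$ interchanged. If a polynomial $\varphi$ satisfies $\varphi(\bar q)=-\varphi(q)$, and $\varphi(q)\ge0$ for all probability vectors with $q_i\le q_j$, then $E_h\varphi(q)\ge0$.*

*Proof.* The likelihood of $h$ is $L(q)=\prod_k q_k^{f_k}$, with $0^0=1$, and

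$$
L(q)-L(\bar q)=\bigl(q_j^{f_j-f_i}-q_i^{f_j-f_i}\bigr)(q_iq_j)^{f_i}\prod_{k\ne i,j}q_k^{f_k}.
$$

This difference and $\varphi(q)$ never have opposite signs. Since $q$ and $\bar q$ have the same prior distribution,

$$
2P(h)\,E_h\varphi(q)=2E[\varphi(q)L(q)]=E\bigl[\varphi(q)\bigl(L(q)-L(\bar q)\bigr)\bigr]\ge0. \qquad\blacksquare
$$

**THEOREM 1.** *For a permutation-invariant prior, every LFU strategy minimizes the risk in case A.*

*Proof.* Lemma 1 with $\varphi=q_j-q_i$ shows that $f_i\le f_j$ implies $E_hq_i\le E_hq_j$. Hence, for $h$ of length $t<N$, any $m$ most frequent pages minimize $E_hX_{t+1}=1-\sum_{k\in S_t}E_hq_k$. ∎

We turn to case B. For a string $h$ of length $t$, let $v(h,S)$ be the least value of $E_h(X_{t+1}+\dots+X_N)$ attainable from $S_t=S$. Suppose that $S_{t-1}=S$ and that $h$ ends with $y$. By Bellman's principle, the best choices of $S_t$ are the memories $T\ni y$ that minimize

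$$
|T\setminus S|+v(h,T). \tag{1}
$$

This minimum is attained by a *demand move*, that is, by $S$ if $y\in S$, and by some $S-j+y$ otherwise. Indeed, given $T\ni y$, put $D=S$ in the first case, and $D=S-j+y$ with $j\in S\setminus T$ in the second. Then

$$
|T\setminus S|=|D\setminus S|+|T\setminus D|,\qquad v(h,D)\le|T\setminus D|+v(h,T).
$$

The inequality holds because from $D$ we may use the continuation that is optimal for $T$, which raises only the next loss, and by at most $|T\setminus D|$. Thus $D$ is at least as good as $T$ in (1).

**THEOREM 2.** *For a permutation-invariant prior, every LFU strategy minimizes the risk in case B.*

*Proof.* We show by backward induction on $t$ that, for every $h$ of length $t$ and every memory $S$, each LFU continuation attains $v(h,S)$. For $t=0$ this gives the theorem, since by symmetry all initial memories have the same optimal risk. For $t=N$ there is nothing to prove.

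Assume the assertion for some $t\ge1$. Fix $h$ of length $t$ and write

$$
v(S)=v(h,S),\qquad r=N-t,\qquad g(u)=\sum_{0\le l<r}u^l .
$$

As demand moves suffice, the assertion for $t-1$ will follow once we show that

$$
v(S-j+y)\ge v(S-i+y) \tag{2}
$$

whenever $i$ is a least frequent page of $S$, $j\in S-i$ and $y\notin S$.

The tool is the following bound. *If $|K|=m-1$, $a,b\notin K$, and $b$ is a least frequent page of $K+b$, then*

$$
v(K+b)-v(K+a)\ \ge\ E_h\bigl[(q_a-q_b)\,g(q(K))\bigr]. \tag{3}
$$

To prove it, let $z$ be the first of the remaining $r$ references that lies outside $K$, if there is one. Start LFU from $K+b$. Until $z$ arrives the memory is unchanged and $b$ remains least frequent in it. So LFU may serve $z$ with the memory $K+z$, paying 1 unless $z=b$. By the induction hypothesis, this continuation has expected loss $v(K+b)$.

Starting from $K+a$ instead, wait for $z$, pass to $K+z$, paying 1 unless $z=a$, and copy the first continuation from then on. The first total loss minus the second is $\mathbf 1\{z=a\}-\mathbf 1\{z=b\}$, read as 0 if there is no $z$. Given $q$, this has expectation $(q_a-q_b)g(q(K))$. The second continuation has expected loss at least $v(K+a)$, and (3) follows.

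We now prove (2), distinguishing two cases.

(i) *Let $f_i\le f_y$.* Put $K=S-i-j+y$. Then $i$ is least frequent in $K+i$, so (3) and Lemma 1 give

$$
v(S-j+y)-v(S-i+y)\ \ge\ E_h\bigl[(q_j-q_i)\,g(q(K))\bigr]\ \ge\ 0 .
$$

(ii) *Let $f_y<f_i$.* Then $y$ is least frequent in $S-j+y$, and $i$ is least frequent in $S$. We therefore pass through $S$ and apply (3) twice. With $s=q(S)$,

$$
\begin{aligned}
v(S-j+y)-v(S)&\ \ge\ E_h\bigl[(q_j-q_y)\,g(s-q_j)\bigr],\\
v(S)-v(S-i+y)&\ \ge\ E_h\bigl[(q_y-q_i)\,g(s-q_i)\bigr].
\end{aligned}
$$

The right-hand sides add up to $E_h[F(q_j)-F(q_i)]$, where $F(x)=(x-q_y)\,g(s-x)$. The identity $(1-u)g(u)=1-u^r$ gives

$$
F(x)=1-(s-x)^r-(1-s+q_y)\,g(s-x),
$$

so $F$ is nondecreasing on $[0,s]$. Interchanging $q_i$ and $q_j$ changes neither $s$ nor $q_y$. Hence Lemma 1 applies to $\varphi=F(q_j)-F(q_i)$, and (2) follows. ∎

## 2. Optimality among symmetric procedures

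From now on the references have a fixed distribution $p=(p_1,\dots,p_n)$.

**DEFINITION 1.** A *randomized procedure* is a procedure drawn at random, independently of the reference string. It is an *LFU strategy* if the procedure drawn is always one.

This includes random choices made along the way, since all the coins can be tossed in advance.

**DEFINITION 2.** A randomized procedure is *symmetric* if, for every permutation $w$ of the pages and every string $y_1,\dots,y_N$, the distribution of $(S_0,\dots,S_N)$ on the string $w(y_1),\dots,w(y_N)$ equals that of $(w(S_0),\dots,w(S_N))$ on the string $y_1,\dots,y_N$.

For example, LFU is symmetric when the initial memory is chosen uniformly at random and all ties are resolved uniformly at random.

**THEOREM 3** (Arató, Benczúr and Krámli [3]). *Let the references be independent with an arbitrary common distribution $p$, and let $N$ be finite. In each of the cases A and B, every symmetric LFU strategy has the least risk among all symmetric randomized procedures.*

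*Proof.* Let $\nu(y_1,\dots,y_N)$ be the expected total loss of a symmetric procedure on the given string. By symmetry,

$$
\nu(w(y_1),\dots,w(y_N))=\nu(y_1,\dots,y_N)\quad\text{for every } w. \tag{4}
$$

Hence its risk $\sum\nu(y_1,\dots,y_N)\,p_{y_1}\cdots p_{y_N}$ is unchanged when the coordinates of $p$ are permuted. It therefore equals the Bayesian risk for the prior under which $q$ is a uniformly random rearrangement of $p$.

The Bayesian risk of a randomized procedure is an average of Bayesian risks of nonrandomized ones. By Theorems 1 and 2, every LFU strategy makes this average minimal. ∎

Two remarks connect these definitions with the wording of [3].

*Remark 1.* In [3] symmetry is stated for the distribution $\delta_t$ of each decision separately, given the string. Theorem 3 also holds under this weaker requirement, because its proof uses symmetry only through (4). In case A, and for LFU in case B, the loss is the number of faults. Then $\nu$ depends only on the $\delta_t$, and (4) holds.

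For any other competitor in case B, redraw $S_t$ given $S_{t-1}$ from a coupling of $\delta_{t-1}$ and $\delta_t$ that minimizes $E|S_t\setminus S_{t-1}|$. This uses only $\eta_1,\dots,\eta_t$, preserves every $\delta_t$, and does not increase $\nu$. The new $\nu$ is the sum of these minima, so it satisfies (4).

*Remark 2.* For case B, Lemma 2 of [3] describes the absent pages as the least frequent ones other than $\eta_t$. In accordance with § 1 of [3], this is to be read as describing a demand paging procedure at its faults. Such a procedure removes a least frequent page of the memory, so it is an LFU strategy in the present sense. The description cannot also be imposed when there is no fault: for $n=3$, $m=2$, $N=7$ it would force a useless exchange at the last reference of the string $1,1,1,2,2,3,1$.
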